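# An accelerated Weiszfeld-type procedure for the convex ordered median problem with ℓ_p-norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex ordered median problem with $M$ weighted demand points in $\mathbb R^n$ and $\ell_p$ distances, $1\le p<\infty$. We give a deterministic descent procedure whose objective values converge to the optimal value of the original, unsmoothed problem, with no nondegeneracy hypothesis. The iterates converge whenever the optimal solution is unique. In the real-number model, and up to logarithmic factors, relative error $\varepsilon$ is reached in $O(Mn/\sqrt\varepsilon)$ operations for fixed $p\in(1,2]$, in $O(Mn/\varepsilon)$ for $p=1$, and in $O(Mn\,\varepsilon^{-2(p-1)/(p+2)})$ for fixed $p>2$. These bounds depend neither on the weights nor on the position of the demand points.

*Keywords:* Continuous location; Ordered median problem; Weiszfeld algorithm; ℓ_p-norms; Rate of convergence

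## 1. Introduction

The ordered median objective sorts the weighted distances from a facility to its clients and multiplies each one by a coefficient $\lambda_i$ attached to its rank. Non-decreasing coefficients give a convex problem, which includes the median, center, cent-dian and $k$-centrum problems [2].

Espejo, Rodríguez-Chía and Valero [1] adapted the Weiszfeld algorithm [3] to this problem in the plane, for $1\le p\le2$. Their main result, Theorem 5.1, states that the iterates converge to the minimizer of a fixed hyperbolic approximation, provided that a certain derivative does not vanish at the iterates lying on bisectors. It gives no rate. They also point out that convergence may be lost if the approximation parameter is driven to zero.

Later work includes a specialized method for the planar Euclidean $k$-centrum [5] and the polynomially solvable conic formulation of Blanco, Puerto and El Haj Ben Ali [6]. The latter covers any dimension and any rational $p$, and has more than $M^2$ constraints. General cutting plane methods [7] reach relative error $\varepsilon$ in $\tilde O(Mn^2+n^3)$ operations, where $\tilde O$ hides powers of $\log(Mn/\varepsilon)$.

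We are interested in methods whose cost is nearly linear in the input size $Mn$. For arbitrary convex $\lambda$, the best such bounds known to us are obtained by smoothing the objective [8,9] and applying an optimal first-order method [8,10]. They have the form $\tilde O(Mn\,\varepsilon^{-c})$ with $c\ge1$. Better bounds are known for particular Euclidean models:

- The median problem can be solved in $\tilde O(Mn)$ operations [11].
- The unweighted center problem can be solved in $\tilde O(Mn/\sqrt\varepsilon)$ operations [12,13], and faster in some ranges with randomization [14].
- For the unweighted $k$-centrum, the randomized method of [15] has a bound with leading term $\tilde O(Mn\,\varepsilon^{-2/3})$.

This paper gives a new procedure that converges for the original problem, in any dimension and without a nondegeneracy hypothesis. For all convex $\lambda$ and all positive demand weights, it lowers the exponent $c$ as follows (Theorem 5.1).

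| Fixed $p$ | Smoothing and an optimal first-order method | This paper |
|---|---|---|
| $p=1$ | $2$ | $1$ |
| $1<p<2$ | $2p/(3p-2)$ | $1/2$ |
| $p=2$ | $1$ | $1/2$ |
| $2<p<\infty$ | $2p/(p+2)$ | $2(p-1)/(p+2)$ |

Thus the rate known for the smallest enclosing Euclidean ball holds for the whole convex ordered median family when $1<p\le2$. The gain in running time concerns large dimension: for fixed $n$ and $\varepsilon\to0$, cutting planes remain faster. We do not improve the bounds for the Euclidean median or the unweighted Euclidean center.

The proof rests on two facts. First, a lower bound on the objective by a median function confines the current level set to a thin tube around a computable line. Second, an unsuccessful search of this tube either improves the lower bound or increases its total weight, and a single potential accounts for both effects. The second fact makes the bounds independent of the demand weights.

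The first fact is a global $\ell_p$ counterpart of an observation of Cohen et al. [11], who showed that the Hessian of the smoothed Euclidean median function has at most one small eigenvalue. We also borrow the alternation of upper and lower bounds from level methods [16,17], restarts from [10], and estimate sequences from [8,10]. As in [18], the gradient is taken at the end of an inexact proximal step.

Section 2 describes the model and Section 3 its approximation. Section 4 constructs one iteration. Section 5 states the algorithm and proves the main theorem, and Section 6 concludes. The operation counts for the subroutines are in Appendix A.

## 2. The model

Let $a_1,\dots,a_M\in\mathbb R^n$ be demand points, not all equal, with weights $\omega_i>0$. Let $0\le\lambda_1\le\dots\le\lambda_M$ with $\lambda_M>0$. (A point of weight zero can be deleted together with $\lambda_1$.) Fix $1\le p<\infty$ and put $\kappa=\max\{2,p\}$. We write $\|\cdot\|$ for the $\ell_p$-norm, $\|\cdot\|_*$ for its dual, and dist for the $\ell_p$ distance to a set.

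For $v\in\mathbb R^M$ with sorted components $v_{(1)}\le\dots\le v_{(M)}$, let $N(v)=\sum_i\lambda_iv_{(i)}$. The problem is

$$\min_{x\in\mathbb R^n}F(x)=N(\omega_1\|x-a_1\|,\dots,\omega_M\|x-a_M\|).\tag{1}$$

Its optimal value $F^*$ is positive and attained. We count arithmetic operations, comparisons, powers and logarithms of real numbers at unit cost. Constants in $O(\cdot)$ depend only on $\kappa$, so they are absolute for $1\le p\le2$.

Put $\lambda_0=0$ and $\nu_k=\lambda_{M-k+1}-\lambda_{M-k}\ge0$, so that $\sum_k\nu_k=\lambda_M$. Then

$$N(v)=\sum_{k=1}^M\nu_k\min_{\alpha\in\mathbb R}\Big\{k\alpha+\sum_i(v_i-\alpha)_+\Big\},\tag{2}$$

because the inner minimum is the sum of the $k$ largest components of $v$ [19].

Let $P$ be the convex hull of the permutations of $(\lambda_1,\dots,\lambda_M)$. Its support function is $N$. For $u\in P$ define

$$W_u(x)=\sum_iu_i\omega_i\|x-a_i\|,\qquad\gamma(u)=\sum_iu_i\omega_i>0,$$

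and let $G=\max_{u\in P}\gamma(u)$. Every median function $W_u$ satisfies $0\le W_u\le F$. The triangle inequality shows that $F$ is $G$-Lipschitz and that

$$G\|x-y\|\le F(x)+F(y).\tag{3}$$

Let $x^0$ be a demand point of largest weight $\omega_{\max}$, and let $x^*$ be optimal. Since $\lambda_M\omega_{\max}\le G\le M\lambda_M\omega_{\max}$ and $\lambda_M\omega_{\max}\|x^*-x^0\|\le F^*$, we have

$$F(x^0)\le F^*+G\|x^*-x^0\|\le(M+1)F^*.\tag{4}$$

**Definition 2.1.** Let $S(x)=\{y:F(y)\le F(x)\}$. A *state* is a triple $(x,u,\delta)$ with $u\in P$ and $0<\delta\le F(x)$ such that $W_u(y)\ge F(x)-\delta$ for all $y\in S(x)$.

Taking $y=x^*$ shows that every state satisfies $F(x)-F^*\le\delta$.

We use the uniform convexity inequality

$$\Big\|\frac{v+v'}2\Big\|^\kappa+\min\{1,p-1\}\Big\|\frac{v-v'}2\Big\|^\kappa\le\frac{\|v\|^\kappa+\|v'\|^\kappa}2,\tag{5}$$

which holds in real and complex $\ell_p$; see [20] for $p\le2$ and [21] for $p\ge2$. With $c_p=\min\{1,p-1\}/(\kappa2^\kappa)$, it gives

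$$2-\|e+e'\|\ge2c_p\|e-e'\|^\kappa\qquad\text{if }\|e\|=\|e'\|=1.\tag{6}$$

The objective does not inherit this property with a constant independent of the data.

**Example 2.1.** Take $p=2$, the four demand points $(\pm1,\pm b)$ with $b>0$, and $\omega_i=\lambda_i=1$. Then $F^*\ge4$, while $F(t,0)\le4+3b^2$ for $|t|\le1/2$. The points with relative error at most $b^2$ therefore form a set of diameter at least 1, however small $b$ is.

Lemma 4.1 will show that, for $p>1$, this can happen in only one direction.

## 3. The approximated ordered median problem

Throughout Sections 3 and 4 a state $(x,u,\delta)$ is fixed. We write

$$\gamma=\gamma(u),\qquad T=F(x)-\frac\delta2,\qquad J=1+\Big\lceil\log_2\frac{MG}\gamma\Big\rceil,\qquad\mu=\frac{\delta}{16(J+4)\gamma}.\tag{7}$$

Here $T$ is the value that the iteration tries to reach, and $\mu$ is the length scale of the smoothing.

We first smooth the positive parts in (2), as was done for the $k$-centrum in [22]. Let $\psi$ be the convex $C^1$ function that vanishes on $(-\infty,-J]$ and whose derivative is affine between consecutive integers, with

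$$\psi'(-j)=2^{-j}\quad(0\le j\le J-1),\qquad\psi'(s)=1\quad(s\ge0).$$

Almost everywhere, $0\le\psi''\le\psi'+2^{1-J}$. Hence $\ln(\psi'+2^{1-J})$ is 1-Lipschitz; a similar property is exploited in [15]. Convexity, the identity $\psi(-J)=0$ and Taylor's formula give

$$\begin{aligned}&s_+\le\psi(s)\le(s+J)\psi'(s),\\&\psi(s+t)\le\psi(s)+\psi'(s)t+2\big(\psi'(s)+2^{1-J}\big)t^2\qquad(|t|\le1).\end{aligned}\tag{8}$$

For $z\in\mathbb R^M$ define

$$\tilde N(z)=\sum_{k=1}^M\nu_k\min_\alpha\Big\{k\alpha+\mu\sum_i\omega_i\,\psi\Big(\frac{z_i-\alpha/\omega_i}\mu\Big)\Big\}.\tag{9}$$

The $k$th minimum is attained at any $\alpha_k$ for which the numbers $s_{ik}=(z_i-\alpha_k/\omega_i)/\mu$ satisfy $\sum_i\psi'(s_{ik})=k$. Such an $\alpha_k$ exists by continuity. Put $\hat u_i(z)=\sum_k\nu_k\psi'(s_{ik})$.

**Lemma 3.1.** *The vector $\hat u=\hat u(z)$ belongs to $P$, and the following hold.*

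(i) *$N(\omega_1z_1,\dots,\omega_Mz_M)\le\tilde N(z)\le\sum_i\hat u_i\omega_i(z_i+J\mu)$.*

(ii) *The difference $\tilde N(z+\Delta)-\tilde N(z)-\sum_i\hat u_i\omega_i\Delta_i$ is non-negative for every $\Delta\in\mathbb R^M$. If $\|\Delta\|_\infty\le\mu$, it is at most $2(\gamma(\hat u)+\gamma)\|\Delta\|_\infty^2/\mu$.*

**Proof.** For each $k$, the numbers $\psi'(s_{ik})$ lie in $[0,1]$ and add up to $k$. So $\sum_i\psi'(s_{ik})v_i$ is at most the sum of the $k$ largest components of $v$. It follows that $\langle\hat u,v\rangle\le N(v)$ for all $v$, that is, $\hat u\in P$.

Part (i) follows from (2) and the first line of (8). In the upper bound, the terms containing $\alpha_k$ cancel.

By convexity of $\psi$, the $k$th bracket of (9) at $(z+\Delta,\alpha)$ exceeds its value at $(z,\alpha_k)$ by at least

$$\sum_i\omega_i\psi'(s_{ik})\Delta_i+(\alpha-\alpha_k)\Big(k-\sum_i\psi'(s_{ik})\Big).$$

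The last term vanishes, which proves the lower bound in (ii). For the upper bound, keep $\alpha=\alpha_k$, apply the second line of (8), and use $2^{1-J}\lambda_M\sum_i\omega_i\le2^{1-J}MG\le\gamma$. □

For the distances we use the hyperbolic approximation [1,4]. Let $h_\tau(v)$ have components $(v_j^2+\tau^2)^{1/2}$, and put

$$z_i(y)=\|h_\tau(y-a_i)\|,\qquad\tau=\mu n^{-1/p}.$$

Each $z_i$ is smooth, convex and 1-Lipschitz, and

$$\max\{\mu,\|y-a_i\|\}\le z_i(y)\le\|y-a_i\|+\mu.\tag{10}$$

The smoothness constant of $\tilde N$ can be of order $G/\mu$, and $G$ may be much larger than $\gamma$. We therefore work with a different function, which measures how much the distances must be shortened to reach the value $T$. Let

$$R(y,\theta)=\tilde N(z(y)-\theta\mathbf 1)-\gamma\theta-T.$$

By Lemma 3.1(ii), $R(y,\cdot)$ is decreasing, with slopes in $[-2G,-\gamma]$. We define $f(y)$ as its unique zero. By Lemma 3.1(i) and (10),

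$$F(y)>T\ \Longrightarrow\ f(y)>0.\tag{11}$$

Near any point, $f$ is well approximated by a smoothed median function of total weight at most one.

**Lemma 3.2.** *Let $s\in\mathbb R^n$ and $0<\zeta\le\mu/36$, and let $\theta$ satisfy $|R(s,\theta)|\le\gamma\zeta$. Put $\hat u=\hat u(z(s)-\theta\mathbf 1)$, $\Gamma=\gamma(\hat u)+\gamma$, $w_i=\hat u_i\omega_i/\Gamma$ and*

$$V(y)=\theta+\frac{R(s,\theta)}\Gamma+\sum_iw_i\big(z_i(y)-z_i(s)\big).$$

*Then, for all $y$,*

$$V(y)\le f(y),\qquad V(y)\le\frac{W_{\hat u}(y)-T}{\gamma(\hat u)+\gamma}+(J+1)\mu.\tag{12}$$

*If $r=\|y-s\|\le\mu/36$, then also*

$$f(y)\le V(y)+36r^2/\mu+\zeta.\tag{13}$$

**Proof.** For $\theta'\in\mathbb R$, put $\Delta=z(y)-z(s)-(\theta'-\theta)\mathbf 1$. Lemma 3.1(ii) gives

$$0\le R(y,\theta')-\Gamma\big(V(y)-\theta'\big)\le2\Gamma\|\Delta\|_\infty^2/\mu,\tag{14}$$

where the second inequality requires $\|\Delta\|_\infty\le\mu$. Taking $\theta'=f(y)$ in the first inequality proves $V\le f$. The upper bound in Lemma 3.1(i) yields

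$$\Gamma V(y)\le\sum_i\hat u_i\omega_i\big(z_i(y)+J\mu\big)-T,$$

and (10) completes the proof of (12).

For (13), let $E=18(r+\zeta)^2/\mu\le r+\zeta$ and take $\theta'=V(y)+E$. Then $|\theta'-\theta|\le\zeta+r+E$, so $\|\Delta\|_\infty\le3(r+\zeta)\le\mu$. By (14), $R(y,\theta')\le-\Gamma E+\Gamma E=0$. Hence $f(y)\le V(y)+E$. Finally, $E\le36r^2/\mu+\zeta$. □

**Definition 3.1.** A *cut* is an affine function $\ell$ with $\|\nabla\ell\|_*\le1$, stored with a vector $\hat u\in P$, such that (12) holds for all $y$ with $\ell$ in place of $V$.

Every tangent of $V$ is a cut. A convex combination $\sum_jt_j\ell_j$ of cuts is also a cut. Its vector is the average of the vectors $\hat u^j$ with weights proportional to $t_j/(\gamma(\hat u^j)+\gamma)$, because $W_{\hat u}$ and $\gamma(\hat u)$ are linear in $\hat u$.

## 4. Iterative procedure

We now look for a point with objective value at most $T$, or else a cut that is almost non-negative on $S(x)$. We enclose $S(x)$ in a tube, show how to search a ball of the same radius, and then move the ball along the axis by bisection.

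### 4.1. The level set lies in a tube

Define

$$\chi=\min\Big\{\frac{F(x)}\delta,\ c_p^{-1/\kappa}\Big(\frac{F(x)}\delta\Big)^{1-1/\kappa}\Big\}\ge1,\tag{15}$$

where the second entry is $+\infty$ if $p=1$. Let

$$H=\lceil\log_2M\rceil,\qquad\rho=288H\chi\delta/\gamma,\qquad D=4F(x)/\gamma.$$

The axis of the tube is computed from the demand points far from $x$. Put $b_i=x-a_i$. Let $\bar r$ be the largest number such that $I=\{i:\|b_i\|\ge\bar r\}$ satisfies $\sum_{i\in I}u_i\omega_i\ge\gamma/4$. If $\bar r>0$, define

$$e_i=\frac{b_i}{\|b_i\|},\qquad\pi_i=\frac{u_i\omega_i}{\sum_{j\in I}u_j\omega_j}\qquad(i\in I).$$

Start with the list of vectors $\pi_ie_i$. Group them in pairs, leaving at most one unpaired, and replace each pair $v,v'$ by the longer of $v+v'$ and $v-v'$. After at most $H$ such rounds a single vector $m$ remains. Set $e=m/\|m\|$. If $\bar r=0$ or $m=0$, let $e$ be any unit vector. The construction takes $O(Mn+M\log M)$ operations.

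**Lemma 4.1.** *Every $y\in S(x)$ is within distance $\rho$ of a point $x+te$ with $|t|\le D$.*

**Proof.** Let $d=y-x$. By (3), $\|d\|\le D/2$, so a point $te$ nearest to $d$ has $|t|\le D$. It remains to prove $\operatorname{dist}(d,\mathbb Re)\le\rho$, and we may assume $\|d\|>\rho$. Then $\|d\|>4\delta/\gamma$. Also $\rho<D/2$, so the minimum in (15) is attained by its second entry; in particular $p>1$.

We first show that the points indexed by $I$ are far from $x$. The increment $\|b_i+d\|-\|b_i\|$ is at least $\|d\|-2\bar r$ when $\|b_i\|\le\bar r$. For the other indices it is at least $-\|d\|$, and their weights $u_i\omega_i$ add up to less than $\gamma/4$. Therefore

$$\delta\ge W_u(y)-W_u(x)\ge\gamma\big(\|d\|/2-2\bar r\big).$$

This gives $\|d\|<8\bar r$, and so $\bar r>0$.

Next we show that the $e_i$ are, on average, almost parallel to $d$. For $i\in I$ write $b_i'=b_i+d=\|b_i'\|e_i'$ with $\|e_i'\|=1$, and let $t_i=\min\{\|b_i\|,\|b_i'\|\}$. Then $\|b_i'\|\le9t_i$. From

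$$b_i+b_i'=t_i(e_i+e_i')+(\|b_i\|-t_i)e_i+(\|b_i'\|-t_i)e_i'$$

and (6) we get

$$\|b_i\|+\|b_i'\|-\|b_i+b_i'\|\ge2c_pt_i\|e_i-e_i'\|^\kappa.$$

The corresponding left-hand side is non-negative for $i\notin I$. Since $(x+y)/2\in S(x)$, summation gives

$$2c_p\sum_{i\in I}u_i\omega_it_i\|e_i-e_i'\|^\kappa\le W_u(x)+W_u(y)-2W_u\Big(\frac{x+y}2\Big)\le2\delta.$$

Moreover $\sum_{i\in I}u_i\omega_it_i\le F(x)$. Hölder's inequality now yields $\sum_{i\in I}u_i\omega_it_i\|e_i-e_i'\|\le\chi\delta$. Since

$$\operatorname{dist}(d,\mathbb Re_i)=\operatorname{dist}(b_i',\mathbb Re_i)\le9t_i\|e_i-e_i'\|,$$

we obtain $\sum_{i\in I}\pi_i\operatorname{dist}(d,\mathbb Re_i)\le36\chi\delta/\gamma$.

Any two unit vectors satisfy

$$\operatorname{dist}(v',\mathbb Rv)\le2\operatorname{dist}(v,\mathbb Rv').\tag{16}$$

Indeed, $\|v-tv'\|=a$ implies $\big||t|-1\big|\le a$, so $\|v\pm v'\|\le2a$ for one choice of sign. Consequently the seminorm $\phi(v)=\operatorname{dist}(v,\mathbb Rd)$ satisfies

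$$\eta:=\sum_{i\in I}\phi(\pi_ie_i)\le\frac{72\chi\delta}{\gamma\|d\|}=\frac{\rho}{4H\|d\|}<\frac1{4H}.$$

Finally we examine the pairing. Choose $g$ with $\|g\|_*=1$ and $\langle g,d\rangle=\|d\|$. Writing $v$ as a multiple of $d$ plus a vector of norm $\phi(v)$ shows that $|\langle g,v\rangle|\ge\|v\|-2\phi(v)$. Hence

$$\max_\pm\|v\pm v'\|\ge|\langle g,v\rangle|+|\langle g,v'\rangle|\ge\|v\|+\|v'\|-2\phi(v)-2\phi(v').$$

In each round the sum of $\phi$ over the list does not increase. The sum of the norms starts at 1 and decreases by at most $2\eta$ per round. Thus $\phi(m)\le\eta$ and $\|m\|\ge1-2H\eta\ge1/2$. By (16),

$$\operatorname{dist}(d,\mathbb Re)\le2\|d\|\phi(e)\le4\eta\|d\|\le\rho.\qquad\square$$

### 4.2. A damped Weiszfeld step

Given $s$ and $\zeta$, let $V$ be as in Lemma 3.2. Define the convex function

$$U(y)=\begin{cases}V(s)+\displaystyle\sum_iw_i\frac{z_i(y)^p-z_i(s)^p}{p\,z_i(s)^{p-1}}&\text{if }1\le p<2,\\[2ex]V(s)+\langle\nabla V(s),y-s\rangle&\text{if }p\ge2.\end{cases}$$

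For $p<2$ this is a Weiszfeld-type reweighting, and it is separable in the coordinates of $y$. In both cases, for all $y$ and $y'$,

$$\|\nabla U(y)-\nabla V(y)\|_*\le\kappa\|y-s\|/\mu,\tag{17}$$

$$U(y')\le U(y)+\langle\nabla U(y),y'-y\rangle+\frac n{2\mu}\|y'-y\|^2.\tag{18}$$

To check this, note that the second derivative of $(t^2+\tau^2)^{p/2}/p$ lies between $0$ and $(\kappa-1)(t^2+\tau^2)^{p/2-1}$.

- If $p<2$, then $\nabla U(y)=\sum_iw_i\big(z_i(y)/z_i(s)\big)^{p-1}\nabla z_i(y)$. So (17) follows from $|t^{p-1}-1|\le|t-1|$ for $t>0$ and from $z_i(s)\ge\mu$. The Hessian of $U$ is diagonal, with entries at most $\tau^{p-2}\mu^{1-p}\le n/\mu$. This gives (18), since $\|\cdot\|_2\le\|\cdot\|$.
- If $p\ge2$, (18) is trivial. We have $0\preceq\nabla^2z_i\preceq z_i^{1-p}\nabla^2(z_i^p/p)$, so Hölder's inequality gives $\langle\nabla^2z_i\,d,d\rangle\le(p-1)\|d\|^2/z_i$. Thus $\nabla V$ is $(p-1)/\mu$-Lipschitz, and (17) follows.

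Put $L=100\kappa/\mu$ and $Q(y)=U(y)+\frac L2\|y-s\|^2$. A *step from $s$ with tolerance $\zeta$* computes $V$ and a point $y$ with

$$Q(y)\le Q(s),\qquad Q(y)\le\min Q+\frac{\zeta^2}{2n\mu}.\tag{19}$$

It returns $y$ and the tangent $\ell$ of $V$ at $y$, which is a cut.

**Lemma 4.2.** *The output of a step satisfies $\|y-s\|\le\mu$ and*

$$f(y)\le\ell(s)-\frac{\|\nabla\ell\|_*^2}{4L}+2\zeta.$$

**Proof.** Let $r=\|y-s\|$, $g=\nabla V(y)$ and $g_0=\nabla U(y)$. Since $\|\nabla U(s)\|_*\le1$, the inequality $Q(y)\le Q(s)$ gives $r\le2/L\le\mu/100$. By (17), $\|g-g_0\|_*\le Lr/100$. In particular $\|g_0\|_*\le2$.

Let $y'$ minimize $\langle g_0,\cdot-s\rangle+\frac L2\|\cdot-s\|^2$. The minimum is $-\|g_0\|_*^2/(2L)$, and $\|y'-s\|=\|g_0\|_*/L$. Hence $\|y'-y\|\le\mu$. Put

$$E=\langle g_0,y-s\rangle+\frac L2r^2+\frac{\|g_0\|_*^2}{2L}.$$

By (18) and convexity of the squared norm,

$$Q\big(y+t(y'-y)\big)\le Q(y)-tE+t^2n\mu/2\qquad(0\le t\le1).$$

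Taking $t=\zeta/(n\mu)$ and using (19), we find $E\le\zeta$. Since $\|g_0\|_*^2\ge\frac12\|g\|_*^2-(Lr/100)^2$, it follows that

$$\langle g,s-y\rangle\ge\frac{\|g_0\|_*^2}{2L}+0.49Lr^2-\zeta\ge\frac{\|g\|_*^2}{4L}+\frac{36r^2}\mu-\zeta.$$

Substituting $V(y)=\ell(s)-\langle g,s-y\rangle$ in (13) completes the proof. □

### 4.3. Search in a ball

Let

$$\bar p=\max\Big\{p,\,1+\frac1{\ln(3n)}\Big\},\qquad\Omega(d)=\|d\|_{\bar p}^\kappa,\qquad\sigma=\frac1{6^\kappa\ln(3n)}.$$

Then $\max\{2,\bar p\}=\kappa$ and $\|d\|_{\bar p}\le\|d\|\le3\|d\|_{\bar p}$. Apply (5) with exponent $\bar p$, and bound $\Omega((d+d')/2)$ from below by the tangent at $d$. This gives

$$\Omega(d')\ge\Omega(d)+\langle\nabla\Omega(d),d'-d\rangle+\sigma\|d'-d\|^\kappa.\tag{20}$$

Set

$$K=\Big\lceil\Big(\frac{8L\rho^2}{\sigma\mu}\Big)^{\kappa/(\kappa+2)}\Big\rceil,\qquad\zeta=\frac\mu{36K},\qquad r_0=\rho K^{-1/\kappa},\qquad\beta=\frac{2Lr_0^{2-\kappa}}\sigma,$$

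and $A_k=k(k+1)/2$. Given a center $c$, start with $y_0=v_0=c$. For $k=1,\dots,K$:

1. Put $s_k=(A_{k-1}y_{k-1}+kv_{k-1})/A_k$.
2. Take a step from $s_k$ with tolerance $\zeta$, obtaining $y_k$ and $\ell_k$.
3. Let $v_k$ minimize $\Xi_k(v)=\sum_{j\le k}j\ell_j(v)+\beta\Omega(v-c)$.

The point $v_k$ has a closed form, by the equality case of Hölder's inequality.

**Lemma 4.3.** *Either $F(y_K)\le T$, or the cut $\bar\ell=A_K^{-1}\sum_kk\ell_k$ satisfies $\bar\ell(v)\ge-2\mu$ whenever $\|v-c\|\le\rho$.*

**Proof.** Write $\Xi_k^*=\Xi_k(v_k)$, $g_k=\nabla\ell_k$ and $r_k=\|v_k-v_{k-1}\|$ for $k\ge1$, and let $\Xi_0^*=0$. By (20),

$$\Xi_k^*\ge\Xi_{k-1}^*+\beta\sigma r_k^\kappa+k\ell_k(v_{k-1})-k\|g_k\|_*r_k.$$

Since $\ell_k$ is affine and $\ell_k\le f$, Lemma 4.2 gives

$$\begin{aligned}k\ell_k(v_{k-1})&=A_k\ell_k(s_k)-A_{k-1}\ell_k(y_{k-1})\\&\ge A_k\Big(f(y_k)+\frac{\|g_k\|_*^2}{4L}-2\zeta\Big)-A_{k-1}f(y_{k-1}).\end{aligned}$$

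We also have

$$k\|g_k\|_*r_k\le\frac{A_k\|g_k\|_*^2}{4L}+2Lr_k^2,\qquad\beta\sigma r_k^\kappa-2Lr_k^2\ge-2Lr_0^2.$$

The first inequality uses $k^2\le2A_k$. The second is checked separately for $r_k\ge r_0$ and $r_k<r_0$. Summing over $k$ yields

$$A_Kf(y_K)\le\Xi_K^*+2LKr_0^2+2K\zeta A_K.$$

If $\|v-c\|\le\rho$, then $\Xi_K^*\le A_K\bar\ell(v)+\beta\rho^\kappa$, and $\beta\rho^\kappa=2LKr_0^2/\sigma$. Therefore

$$f(y_K)\le\bar\ell(v)+\frac{8L\rho^2}{\sigma K^{1+2/\kappa}}+2K\zeta\le\bar\ell(v)+2\mu.$$

If $F(y_K)>T$, the left-hand side is positive by (11). □

### 4.4. Search along the axis

Let

$$\Lambda=\ln\Big(2Mn\,\frac G\gamma\,\frac{F(x)}\delta\Big).$$

**Lemma 4.4.** *In $O(Mn\,\chi^{2\kappa/(\kappa+2)}\Lambda^9)$ operations one can find either*

(a) *a point $y$ with $F(y)\le F(x)-\delta/2$, or*

(b) *a vector $u'\in P$ such that*

$$W_{u'}(y)\ge F(x)-\frac\delta2-\frac\delta{16}\Big(1+\frac{\gamma(u')}\gamma\Big)\qquad\text{for all }y\in S(x).$$

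**Proof.** We apply Lemma 4.3 with centers $x+te$, $|t|\le D$, and stop with (a) as soon as a run gives $F(y_K)\le T$. Suppose that this never happens. Each run then returns a cut $\ell^t$ that is at least $-2\mu$ on its ball. Let $m(t)=\langle\nabla\ell^t,e\rangle\in[-1,1]$.

If $m(-D)\ge0$, then $\ell^{-D}\ge-2\mu$ on the whole tube of Lemma 4.1. If $m(D)\le0$, the same holds for $\ell^D$. Otherwise, bisection gives $t_-<t_+$ with $t_+-t_-\le\mu$ and $m(t_-)<0\le m(t_+)$. Both corresponding cuts are at least $-3\mu$ on the ball centered at $x+t_-e$. Some convex combination of them has slope zero along $e$, and is therefore at least $-3\mu$ on the whole tube.

In every case we have a cut that is at least $-3\mu$ on $S(x)$. By (12), its vector $u'$ satisfies

$$W_{u'}\ge T-(J+4)\mu\big(\gamma(u')+\gamma\big)\qquad\text{on }S(x).$$

By (7), this is (b).

There are $O(\log(D/\mu))=O(\Lambda)$ runs. Since $\rho/\mu=O(\chi\Lambda^2)$ and $1/\sigma=O(\Lambda)$, each run has $K=O(\chi^{2\kappa/(\kappa+2)}\Lambda^5)$ steps. By Lemma A.3, each step costs $O(Mn\Lambda^3)$ operations. □

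## 5. The algorithm and properties

Start with the point $x^0$ of (4), with $\delta_0=F(x^0)$, and with the permutation $u^0$ of $\lambda$ that is ordered like $\omega$. Then $\gamma(u^0)=G$, and $(x^0,u^0,\delta_0)$ is a state because $W_{u^0}\ge0$.

Given the state $(x^q,u^q,\delta_q)$, apply Lemma 4.4. In case (a), set

$$x^{q+1}=y,\qquad u^{q+1}=u^q,\qquad\delta_{q+1}=\min\{\delta_q/2,\ F(y)\}.\tag{21}$$

In case (b), let $t=\gamma(u^q)/\big(2\gamma(u^q)+\gamma(u')\big)\in(0,1/2)$ and set

$$x^{q+1}=x^q,\qquad u^{q+1}=(1-t)u^q+tu',\qquad\delta_{q+1}=\min\Big\{\frac{17-9t}{16}\,\delta_q,\ F(x^q)\Big\}.\tag{22}$$

In case (b) the error bound $\delta_q$ may increase, but only when $\gamma(u^q)$ increases by a larger factor.

**Lemma 5.1.** *Every triple generated by (21) and (22) is a state, and*

$$\frac{\delta_{q+1}^4}{\gamma(u^{q+1})}\le\frac34\,\frac{\delta_q^4}{\gamma(u^q)}.$$

**Proof.** Taking the minimum with the objective value preserves the inequality in Definition 2.1, because $W_u\ge0$.

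In case (a), $S(y)\subseteq S(x^q)$. On this set $W_{u^q}\ge F(x^q)-\delta_q\ge F(y)-\delta_q/2$, so the new triple is a state. The quotient in the statement is divided by at least 16.

In case (b), $t\big(1+\gamma(u')/\gamma(u^q)\big)=1-t$. Hence, on $S(x^q)$,

$$W_{u^{q+1}}\ge F(x^q)-\Big(1-t+\frac t2+\frac{1-t}{16}\Big)\delta_q=F(x^q)-\frac{17-9t}{16}\,\delta_q.$$

So the new triple is again a state. Also $\gamma(u^{q+1})=(2-3t)\gamma(u^q)$. It remains to verify that

$$\Big(\frac{17-9t}{16}\Big)^4\le\frac34(2-3t)\qquad(0\le t\le1/2).$$

The left-hand side is convex and the right-hand side is affine, so it suffices to check the endpoints. There, $(17/16)^4<3/2$ and $(25/32)^4<3/8$. □

**Theorem 5.1.** *Let $n\ge1$ and $1\le p<\infty$, and let the data of Problem (1) be as in Section 2. The algorithm has the following properties.*

(i) *The values $F(x^q)$ are non-increasing, and*

$$0\le F(x^q)-F^*\le\delta_q\le(M+1)(3/4)^{q/4}F^*.$$

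(ii) *The distance from $x^q$ to the optimal set tends to zero. If the optimal solution is unique, the sequence converges to it.*

(iii) *Let $0<\varepsilon\le1$. The test $\delta_q\le\varepsilon F(x^q)/2$ is met after $O(\log(M/\varepsilon))$ iterations, and it guarantees $F(x^q)\le(1+\varepsilon)F^*$. The total number of operations until it is first met is*

$$O\Big(Mn\,C_p(\varepsilon)\log^{10}\frac{2Mn}\varepsilon\Big),$$

*where*

$$C_p(\varepsilon)=\begin{cases}\big(\varepsilon\max\{p-1,\varepsilon\}\big)^{-1/2}&\text{if }1\le p\le2,\\[1ex]\varepsilon^{-2(p-1)/(p+2)}&\text{if }p>2.\end{cases}$$

*The implied constant is absolute for $1\le p\le2$ and depends only on $p$ for $p>2$.*

**Proof.** Monotonicity is clear from (21) and (22). By Lemma 5.1,

$$\Big(\frac{\delta_q}{\delta_0}\Big)^4\le\Big(\frac34\Big)^q\frac{\gamma(u^q)}G.\tag{23}$$

Since $\gamma(u^q)\le G$ and $\delta_0\le(M+1)F^*$, this proves (i).

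The iterates lie in the compact set $S(x^0)$, and by (i) all their accumulation points are optimal. This proves (ii).

The number of iterations in (iii) follows from (i). When the test holds, $F(x^q)\le F^*/(1-\varepsilon/2)\le(1+\varepsilon)F^*$.

In every earlier iteration we have $F(x^q)/\delta_q<2/\varepsilon$. Then (23) also gives

$$\frac G{\gamma(u^q)}\le\Big(\frac{\delta_0}{\delta_q}\Big)^4\le\Big(\frac{2(M+1)}\varepsilon\Big)^4.$$

Thus, whatever the weights, $\Lambda=O(\log(2Mn/\varepsilon))$ in all these iterations. Moreover,

$$\chi\le\min\big\{2/\varepsilon,\ c_p^{-1/\kappa}(2/\varepsilon)^{1-1/\kappa}\big\}.$$

For $p\le2$ we have $\kappa=2$ and $c_p=(p-1)/8$, and for $p>2$ we have $\kappa=p$. In both cases $\chi^{2\kappa/(\kappa+2)}=O(C_p(\varepsilon))$. Multiplying the bound of Lemma 4.4 by the number of iterations proves (iii). □

The same procedure solves the approximated problem studied in [1], with no nondegeneracy hypothesis. For $\tau_0>0$, let $F_{\tau_0}$ be obtained from $F$ by replacing each $\|x-a_i\|$ with $\|h_{\tau_0}(x-a_i)\|$.

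**Corollary 5.1.** *With the changes described in the proof, Theorem 5.1 holds for $F_{\tau_0}$, with bounds independent of $\tau_0$. The whole sequence converges to the unique minimizer of $F_{\tau_0}$.*

**Proof.** Use the new distances in $F$ and in $W_u$. They are 1-Lipschitz and dominate the old ones, so (3) and (4) remain true.

In Section 3 take $\tau=\tau_0+\mu n^{-1/p}$. Then (10) holds with the new distances. The other estimates use only $\tau\ge\mu n^{-1/p}$.

We have $\|h_{\tau_0}(v)\|=\|v+\mathrm i\tau_0\mathbf 1\|$ in complex $\ell_p$, where (5) is valid. So Section 4.1 applies in $\mathbb C^n$, regarded as a real normed space, with $b_i=x-a_i+\mathrm i\tau_0\mathbf 1$. For real $d$, $\|d-t\operatorname{Re}e\|\le\|d-te\|$. We may therefore replace $e$ by its normalized real part, or by any real unit vector if that part is zero. The rest of the proof is unchanged.

Finally, each new distance is strictly convex. For $p=1$ this holds coordinate by coordinate. For $p>1$ it holds because the norm is strictly convex and distinct vectors $v+\mathrm i\tau_0\mathbf 1$ are never positive multiples of each other. Hence $F_{\tau_0}$ is a finite maximum of strictly convex functions, and its minimizer is unique. □

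## 6. Concluding remarks

The difficulty noted in [1] with a decreasing approximation parameter arises from following bisectors that move with that parameter. The present procedure uses no bisectors, and it sets the parameter from the error bound $\delta_q$. That bound also provides a stopping rule with a guarantee.

Our results are worst-case operation counts in exact arithmetic. We have not optimized the constants or the power of the logarithm, and we report no computational experiments. We do not claim that the exponents of $\varepsilon$ are optimal. When Problem (1) has several optimal solutions, we prove convergence to the optimal set, but not to a particular point of it.

## Appendix A

**Lemma A.1.** *The value $\tilde N(z)$ and the vector $\hat u(z)$ can be computed exactly in $O(MJ\log(MJ))$ operations.*

**Proof.** The function $\alpha\mapsto\sum_i\psi'((z_i-\alpha/\omega_i)/\mu)$ is continuous, non-increasing and piecewise affine, and it goes from $M$ to $0$. Its breakpoints are among the numbers $\omega_i(z_i+j\mu)$, $0\le j\le J$. After sorting them, one sweep gives $\alpha_M\le\dots\le\alpha_1$.

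Form the partial sums of $\nu_k$, $\nu_k\alpha_k$ and $\nu_k\alpha_k^2$. For fixed $i$, the $J+1$ breakpoints of that index divide the $\alpha_k$ into at most $J+2$ consecutive groups, which can be located by binary search. Within a group, $\psi'(s_{ik})$ is affine and $\psi(s_{ik})$ is quadratic in $\alpha_k$. The contribution of each group to $\hat u_i$ and to $\tilde N$ is therefore obtained from the partial sums in $O(1)$ operations. □

**Lemma A.2.** *Given $V$, a point satisfying (19) can be computed in $O(Mn\log^2(n\mu/\zeta))$ operations.*

**Proof.** For $p\ge2$, $U$ is affine and a minimizer of $Q$ has a closed form.

Let $p<2$ and write $y=s+\mu d$. Then

$$Q(y)/\mu=\tilde U(d)+\Psi(\|d\|^p),\qquad\tilde U(d)=U(s+\mu d)/\mu,\qquad\Psi(t)=100t^{2/p}.$$

As in Lemma 4.2, $Q(y)\le Q(s)$ implies $\|y-s\|\le\mu$. So we may restrict $d$ to the box $[-1,1]^n$. On this box, $\|d\|^p\in[0,n]$ and the partial derivatives of $\tilde U$ have absolute value at most $n+1$. The function $\Psi$ is convex, with $0\le\Psi'\le200n$ on $[0,n]$.

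Put $\xi=\zeta^2/(4n\mu^2)$. For $b\in[0,200n]$, the function $\tilde U(d)+b\|d\|^p$ is convex and separable. Bisection in each coordinate gives a point $d(b)$ whose value is within $\xi$ of the minimum on the box, in $O(Mn\log(n/\xi))$ operations.

Now bisect on $b$, starting from $b_-=0$ and $b_+=200n$. With $t_\pm=\|d(b_\pm)\|^p$, maintain

$$\Psi'(t_-)\ge b_-,\qquad\Psi'(t_+)\le b_+.$$

After $O(\log(n/\xi))$ rounds, $b_+-b_-\le\xi/n$. By continuity of $\Psi'$, some convex combination $t$ of $t_-$ and $t_+$ satisfies $b:=\Psi'(t)\in[b_-,b_+]$. It can be found explicitly, because $\Psi'$ is a power function. Let $d$ be the same combination of $d(b_-)$ and $d(b_+)$. Then $\|d\|^p\le t$.

For the multiplier $b$, both points $d(b_\pm)$ are within $2\xi$ of optimal. Hence, for every $d'$ in the box,

$$\tilde U(d)+bt\le\tilde U(d')+b\|d'\|^p+2\xi.$$

By convexity, $\Psi(t)-bt\le\Psi(\|d'\|^p)-b\|d'\|^p$. Adding the two inequalities and using $\Psi(\|d\|^p)\le\Psi(t)$ gives $Q(s+\mu d)\le\min Q+2\xi\mu$. The better of $s$ and $s+\mu d$ satisfies (19). □

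**Lemma A.3.** *Every step performed in Lemma 4.4 takes $O(Mn\Lambda^3)$ operations.*

**Proof.** We first bound the points visited. From $\Xi_k(v_k)\le\Xi_k(c)$ and (20),

$$\beta\sigma\|v_k-c\|^\kappa\le A_k\|v_k-c\|.$$

Since $\mu\le\rho$ and $r_0\le\rho$, this gives $\|v_k-c\|\le K^2\rho$. By Lemma 4.2 and induction, $\|s_k-c\|\le K^2\rho+k\mu$. So every step starts from a point $s$ with $\|s-x\|\le D+2K^2\rho$.

By Lemma 3.1(i) and (10),

$$|f(s)|\le\frac{|R(s,0)|}\gamma\le\frac{F(x)+G\big(\|s-x\|+(J+1)\mu\big)}\gamma.$$

For Lemma 3.2 it suffices to locate $f(s)$ within $\gamma\zeta/(2G)$. The quantities

$$G/\gamma,\qquad F(x)/(\gamma\mu),\qquad\rho/\mu,\qquad J,\qquad K,\qquad\mu/\zeta$$

all have logarithm $O(\Lambda)$. Thus $O(\Lambda)$ bisections on $\theta$ are enough. The vector $z(s)$ is computed once in $O(Mn)$ operations, and each bisection costs $O(M\Lambda^2)$ by Lemma A.1. Lemma A.2 adds $O(Mn\Lambda^2)$ operations, and the tangent of $V$ adds $O(Mn)$. □
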